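# The Exact Sampling Threshold for Spurious Local Minima in Subspace Projection Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shen and Gu proposed to recover a rank-$s$ orthogonal projection $P_0\in\mathbb R^{N\times N}$ by least squares on the Grassmann manifold. We determine when this non-convex problem, taken with no regularizer, has spurious local minima. Let each entry be observed with probability $\rho\le 1/2$. For fixed rank and constant diagonal, the threshold is

$$\rho_*=\frac{5^{5/4}}{2\cdot 6^{3/2}}\Big(\frac sN\Big)^{3/4}.$$

With probability tending to one, $P_0$ is the only second-order critical point above $\rho_*$, and spurious local minima exist below it, down to polylogarithmically many samples per row. The order $N^{-3/4}$ is the same for every incoherent subspace of fixed rank. A benign landscape thus requires about $N^{5/4}$ entries, although about $N\log N$ entries identify the matrix. Below the threshold, every second-order critical point still lies within distance $O(1/(\rho N))$ of $P_0$. For the sensing problem we find the sharp restricted isometry constant, $3-2\sqrt2$. These results decide when Grassmann gradient descent with small steps converges to $P_0$ from almost every initial point.

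**Index Terms**

Subspace projection matrix, matrix completion, Grassmann manifold, spurious local minima, sharp threshold

## I. Introduction

A subspace is described without ambiguity by its projection matrix, and the projections of a given rank form a compact manifold. When only a few entries or linear measurements of such a matrix are known, it is natural to minimize the squared misfit over this manifold. Shen and Gu [1] introduced this formulation, proved restricted isometry properties (RIP) for it, and solved it by a gradient method called GGDLS.

For general low rank matrices, the optimal order of the sample size is now attained by convex programs [2] and by specially designed non-convex algorithms [3]; see also [4]. Plain gradient descent is known to succeed from spectral [5] or small random [6], [7] initial points. These analyses follow particular trajectories and do not describe the other critical points.

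Global descriptions begin with Ge, Lee and Ma [8] and were sharpened in [9], [10]. They exclude spurious local minima after a penalty on long rows has been added to the cost. Such a penalty also appears in the Grassmannian analysis of Keshavan, Montanari and Oh [11] and in recent landscape results [12]. Without it, spurious minima have been constructed for special sampling patterns [13], and obstacles to descent are known for another Grassmannian cost [14]. The landscape studied in [15] belongs to the spectral estimator, which does not recover the matrix exactly.

### A. Motivation

Two questions run through [1]: what does the projection structure contribute beyond low rank, and does the gradient method reach the true subspace? For completion, [1] shows only that limit points are critical. For sensing, the proof of [1, Proposition 2] asserts that the truth is the only critical point. That cannot hold, because the cost also attains a maximum. The argument excludes each fixed point almost surely, but not all points at once.

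The difficulty in completion is that the Grassmann manifold contains arbitrarily coherent subspaces. There the sampled cost does not concentrate, and the RIP-like bound of [1] does not apply. We show that the orthonormality constraint can replace the penalty, and we find the exact density at which it starts to do so.

### B. Problem formulation

Let $\mathcal P_{N,s}$ be the manifold of rank-$s$ orthogonal projections in $\mathbb R^N$, and let $P_0\in\mathcal P_{N,s}$. For a linear map $\mathcal A$, consider

$$\min_{P\in\mathcal P_{N,s}} f(P),\qquad f(P)=\|\mathcal A(P-P_0)\|_2^2. \tag{1}$$

A *second-order critical point* has zero Riemannian gradient and positive semidefinite Riemannian Hessian. A local minimizer is *spurious* if its cost is positive.

For completion we use the model of [1]: $\mathcal A(P)=(\Omega_{ij}P_{ij})_{i,j}$, where the $N^2$ variables $\Omega_{ij}$ are independent Bernoulli$(\rho)$. Put $d=2\rho N$. We assume

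$$\max_i (P_0)_{ii}\le \frac{\nu}{N},\qquad \rho\le\frac12,\qquad d\ge(2\nu\log N)^{C_0}, \tag{2}$$

where $C_0$ is a large absolute constant. Here $\nu\ge s$, and $\nu/s$ is the usual incoherence parameter.

### C. Contribution and paper organization

Section II collects the optimality conditions and the properties of the sampling pattern. Section III settles the sensing problem under RIP. Section IV contains the main results: Theorem 1 locates all second-order critical points of the completion cost, and Theorem 2 gives the threshold with its constant. Section V applies them to GGDLS. The longer proofs are in the appendices.

## II. Preliminary

### A. Notation

Write $P=XX^{\mathsf T}/N$ and $P_0=ZZ^{\mathsf T}/N$ with $X^{\mathsf T}X=Z^{\mathsf T}Z=NI$. The rows are $x_i,z_i\in\mathbb R^s$, so $|z_i|^2\le\nu$. We use $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. Set

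$$A=\Omega+\Omega^{\mathsf T},\quad y_{ij}=x_i\cdot x_j,\quad b_{ij}=z_i\cdot z_j,\quad r_{ij}=y_{ij}-b_{ij}.$$

Then $N^2f=\frac12\sum_{i,j} A_{ij}r_{ij}^2$. Indices $i,j$ are *neighbors* if $A_{ij}>0$. We use three averages,

$$\langle u\rangle=\frac1N\sum_i u_i,\qquad [h]_i=\frac1d\sum_jA_{ij}h_{ij},\qquad [h]=\frac1N\sum_i[h]_i,$$

and the norms $\|u\|_2=\langle|u|^2\rangle^{1/2}$ and $\|u\|_\infty=\max_i|u_i|$. Define

$$S_i=[x_jx_j^{\mathsf T}]_i,\qquad V_i=[z_jz_j^{\mathsf T}]_i,\qquad M=\langle xz^{\mathsf T}\rangle .$$

We write $a\lesssim b$ for $a\le(2\nu)^Cb$ and $a\preccurlyeq b$ for $a\le(2\nu\log N)^Cb$, with $C$ absolute. A term $\tilde O(b)$ has norm $\preccurlyeq b$. The constant $C_0$ is chosen last, so that each fixed positive power of $d$ below dominates these factors.

### B. Optimality conditions

At a critical point of the completion cost there is a symmetric multiplier $\Lambda$ with

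$$[r_{ij}x_j]_i=\Lambda x_i\quad\text{for all } i. \tag{3}$$

A field $k=(k_i)$ is tangent to the constraint when $\langle kx^{\mathsf T}\rangle$ is skew-symmetric. At a second-order critical point, every tangent field satisfies

$$Q(k):=\langle k_i^{\mathsf T}(S_i-\Lambda)k_i\rangle+\big[(k_i\cdot x_j)(x_i\cdot k_j)+r_{ij}\,k_i\cdot k_j\big]\ge0. \tag{4}$$

Pairing (3) with $x_i$ gives $x_i^{\mathsf T}\Lambda x_i=[ry]_i$. Since $2ry=y^2+r^2-b^2$,

$$[y^2]_i+[r^2]_i=z_i^{\mathsf T}V_iz_i+2x_i^{\mathsf T}\Lambda x_i. \tag{5}$$

### C. Properties of the sampling pattern

**Lemma 1.** *Under (2), the following hold with probability at least $1-N^{-2}$.*

*(a) Every vector- or matrix-valued field $u$ satisfies $\|[u_j]_i-\langle u\rangle\|_2\le Cd^{-1/2}\|u\|_2$.*

*(b) For every $i$, $|[1]_i-1|\le d^{-1/3}$ and $\|V_i-I\|\le d^{-1/3}$.*

*(c) If $1\le K\le d$ and a scalar field satisfies $\langle|u|\rangle\le1$ and $\|u\|_\infty\le K$, then $[u_iu_j]=\langle u\rangle^2+\tilde O(\sqrt{K/d})$.*

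Spectral and discrepancy bounds of this kind are standard in matrix completion [10], [11]. The next lemma handles coherent $X$, for which $S_i$ need not be close to $I$. Let

$$S_*=\frac1d\sum_j\alpha_jx_jx_j^{\mathsf T},$$

where the $\alpha_j$ are fresh independent Binomial$(2,\rho)$ variables. Expectations of functions of $S_*$ are over the $\alpha_j$ only. In particular, $\mathbb ES_*=I$.

**Lemma 2.** *Let $\phi(S,\Theta)$ be a fixed real function of $0\preceq S\preceq NI$ and of a parameter $\Theta$ in a set of $s\times s$ matrices of norm at most $N$. Suppose that $|\phi|\le1$, and that $\phi$ is $1$-Lipschitz in $S$ and $N^{10}$-Lipschitz in $\Theta$. Under (2), with probability at least $1-N^{-4}$, simultaneously for all $X$ and $\Theta$,*

$$\langle\phi(S_i,\Theta)\rangle=\mathbb E\phi(S_*,\Theta)+\tilde O(d^{-1/4}),\qquad \langle\phi(S_i,\Theta)z_iz_i^{\mathsf T}\rangle=\mathbb E\phi(S_*,\Theta)\,I+\tilde O(d^{-1/4}).$$

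Both lemmas are proved in Appendix A.

## III. Subspace Projection Matrix Sensing

Suppose that, for some $0<\ell\le L$ and all $P,P'\in\mathcal P_{N,s}$,

$$\ell\,|P-P'|^2\le\|\mathcal A(P-P')\|_2^2\le L\,|P-P'|^2. \tag{6}$$

**Proposition 1.** *If $L<2\ell$, then $P_0$ is the only second-order critical point of (1). If $L>2\ell$, then for every $P_0$ with $0<s<N$, some $\mathcal A$ satisfying (6) has a spurious strict local minimizer.*

*Proof.* Let $P$ be second-order critical, and put $G=\mathcal A^*\mathcal A(P-P_0)$. For each nonzero principal angle $\theta_l$, let $p_l$ and $p_l\cos\theta_l+q_l\sin\theta_l$ be the principal vectors, where $q_l\in\ker P$. With $E_l=p_lp_l^{\mathsf T}-q_lq_l^{\mathsf T}$ and $H_l=p_lq_l^{\mathsf T}+q_lp_l^{\mathsf T}$,

$$P-P_0=\sum_l(E_l\sin^2\theta_l-H_l\sin\theta_l\cos\theta_l).$$

Rotating $p_l$ toward $q_l$ gives the curve $P+tH_l-t^2E_l+O(t^3)$. Optimality along it yields $\operatorname{tr}GH_l=0$ and $2\operatorname{tr}GE_l\le\|\mathcal AH_l\|_2^2\le2L$. Hence

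$$\ell|P-P_0|^2\le\operatorname{tr}G(P-P_0)\le L\sum_l\sin^2\theta_l=\tfrac L2|P-P_0|^2,$$

which proves the first claim.

For the second, take unit vectors $p\in\ker P_0$ and $q\in\operatorname{ran}P_0$, and put $D=pp^{\mathsf T}-qq^{\mathsf T}$. Choose $\mathcal A$ with $\|\mathcal AH\|_2^2=L|H|^2-\frac{L-\ell}2(\operatorname{tr}HD)^2$. At $P=P_0+D$ we have $G=\ell D$, so $P$ is critical. Along a geodesic with velocity $H$, the coefficient of $t^2$ in $f$ is $L|H|^2-2\ell(|Hp|^2+|Hq|^2)\ge(L-2\ell)|H|^2>0$. $\square$

**Remark 1.** In the normalization of [1], $\ell=(1-\epsilon)^2$ and $L=(1+\epsilon)^2$, so the threshold is $\epsilon=3-2\sqrt2$. By [1, Theorem 1], $O(s(N-s))$ Gaussian measurements suffice. For general matrices of known rank, the corresponding threshold is $L/\ell=3$ [16], [17].

## IV. Subspace Projection Matrix Completion

Entrywise sampling does not satisfy (6), so a different argument is needed. The first step is a rough bound that holds on the whole manifold.

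**Lemma 3.** *Under (2), with probability at least $1-1/N$, the conclusions of Lemma 1 hold and every second-order critical point satisfies $|P-P_0|^2+\|\Lambda\|\le d^{-c}$, where $c>0$ is absolute.*

*Proof.* See Appendix B. $\square$

**Theorem 1.** *There is an absolute constant $C$ such that, under (2), with probability at least $1-1/N$, every second-order critical point $P\ne P_0$ satisfies*

$$(2\nu)^{-C}\frac{d}{\sqrt N}\le|P-P_0|\le\frac{(2\nu)^C}{d}. \tag{7}$$

*In particular, $P_0$ is the only second-order critical point if $d>(2\nu)^CN^{1/4}$.*

*Proof.* See Appendix C. $\square$

Theorem 1 allows the rank and the incoherence to grow with $N$. When they are fixed, the transition can be located exactly. Define

$$\rho_*(\nu)=\frac{5^{5/4}}{2\cdot6^{3/2}}\Big(\frac\nu N\Big)^{3/4}\approx0.254\Big(\frac\nu N\Big)^{3/4}.$$

Equivalently, $\rho=\rho_*(\nu)$ means $d^4/N=c_*\nu^3$, where $c_*=5^5/6^6$.

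**Theorem 2.** *Fix $s$, $\nu$ and $\delta>0$, and let $N\to\infty$ under (2).*

*(a) If $\rho\ge(1+\delta)\rho_*(\nu)$, then with probability tending to one, $P_0$ is the only second-order critical point of (1).*

*(b) Fix $\nu'>0$, and suppose that a fraction of the indices bounded away from zero satisfy $(P_0)_{ii}\ge\nu'/N$. If $\rho\le(1-\delta)\rho_*(\nu')$, then with probability tending to one, (1) has a spurious local minimizer.*

*Proof.* See Appendices D and E. $\square$

**Remark 2.** Since $\operatorname{tr}P_0=s$, the hypothesis of (b) holds for every $\nu'<s$. The transition therefore lies between $\rho_*(s)$ and $\rho_*(\nu)$ for every incoherent subspace. When the diagonal is constant, it is exactly $\rho_*(s)$. This case includes the circulant projections that implement the band-pass filters discussed in [1].

**Remark 3.** The following calculation explains the formula, and the proof makes it rigorous. Suppose that one row is $x_a=tv$, with $|v|=1$ and $t$ of order $d$. Its neighbors must become nearly orthogonal to $v$. This requires residuals $r_{aj}\approx u\,v\cdot z_j$, where $u=d/t$. Orthonormality shrinks the remaining rows and produces $\Lambda\approx-x_ax_a^{\mathsf T}/N$. The identity $x_a^{\mathsf T}\Lambda x_a=[ry]_a$ then becomes

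$$d^4/N\approx u^5(-v\cdot z_a-u).$$

The right side is at most $c_*|z_a|^6$.

## V. Gradient Descent Method on Grassmann Manifold

GGDLS [1] is Riemannian gradient descent with the QR retraction and Armijo backtracking from an initial step $\alpha$.

**Corollary 1.** *Fix the data and the other Armijo parameters. For all sufficiently small $\alpha$, GGDLS converges to a second-order critical point from almost every initial point. If a spurious local minimizer exists, it fails to converge to $P_0$ from a nonempty open set of initial points.*

*Proof.* By compactness, a small $\alpha$ passes the Armijo test at every point. The iteration is then a local diffeomorphism whose differential at a critical point is $I-\alpha\operatorname{Hess}f$. For such a map, the points converging to an unstable fixed point form a null set [18].

The cost is analytic, and each step lowers it by at least a constant times the gradient norm times the step length. The Łojasiewicz argument [19] therefore gives convergence of every trajectory. Near a local minimizer $P_*$, the same argument bounds the length of a trajectory starting at $P$ by a constant times a positive power of $f(P)-f(P_*)$. Trajectories starting close enough to $P_*$ thus remain near it. $\square$

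Almost-everywhere convergence to $P_0$ therefore holds under the first part of Proposition 1 and above the threshold of Theorem 2. It fails below that threshold, where the limit nevertheless obeys the upper bound in (7).

## VI. Conclusion

Least-squares completion of an incoherent projection of fixed rank needs no regularizer once the density exceeds a constant times $N^{-3/4}$. At lower densities it has spurious local minima, all within $O(1/(\rho N))$ of the truth.

Our exponent $C_0$ is large and has not been optimized. We do not treat noise, iteration counts, or ranks comparable to $d$. We also do not estimate how often a random initial point is trapped below the threshold.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Consider a symmetric matrix with independent centered entries bounded by $2$, whose variances sum to $O(d)$ in each row. By [20], its norm is $O(\sqrt d+\sqrt{\log N})$ with probability $1-N^{-5}$. Thus $\|A-\mathbb EA\|\le C\sqrt d$, which is (a).

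For (b), the centered summands of $V_i$ have norm and total variance at most $2\nu/d$. The matrix Bernstein inequality [21] and a union bound give deviations $O(\sqrt{\nu\log N/d})$. The scalar case is the same.

For (c), let $m=\lceil N/K\rceil$. The vector $u/K$ is a convex combination of vectors in $\{0,\pm1\}^N$ with at most $m$ nonzero entries. There are at most $(2N+1)^{2m}$ pairs $\xi,\xi'$ of such vectors. Bernstein's inequality gives, for all pairs and all $m$,

$$|\xi^{\mathsf T}(A-\mathbb EA)\xi'|\le C\big(\sqrt{\rho m^3\log N}+m\log N\big).$$

Multiplying by $K^2/(Nd)$ proves (c). $\square$

*Proof of Lemma 2.* Let $U=\{j:|x_j|^2>\sqrt d\}$, so that $|U|\le sN/\sqrt d$. Define

$$\tilde S_i=I-\frac1N\sum_{j\in U}x_jx_j^{\mathsf T}+\frac1d\sum_{j\in U}A_{ij}x_jx_j^{\mathsf T},$$

and define $\tilde S_*$ likewise with $\alpha_j$ in place of $A_{ij}$. We have $\langle|x|^41_{U^c}\rangle\le s\sqrt d$. Lemma 1(a) and a variance calculation therefore give

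$$\langle|S_i-\tilde S_i|\rangle+\mathbb E|S_*-\tilde S_*|\preccurlyeq d^{-1/4}.$$

For fixed $U$, $(x_j)_{j\in U}$ and $\Theta$, the matrices $\tilde S_i$ with $i\notin U$ are independent copies of $\tilde S_*$. The choices of $U$, together with an $N^{-20}$-net of the other parameters, have logarithmic cardinality $\preccurlyeq N/\sqrt d$. Hoeffding's inequality and a union bound give a uniform error $\tilde O(d^{-1/4})$. The indices in $U$ contribute $\tilde O(d^{-1/2})$. $\square$

## Appendix B: Proof of Lemma 3

The idea is that very long rows make $S_i$ fluctuate from one index to another, and the optimality conditions forbid such fluctuations. Put $\Gamma_i=S_i-\Lambda$ and $L=d^{1/648}$. We apply Lemma 2, after rescaling, to the entries of a fixed finite list of functions.

### A. Basic estimates

By (3) and Lemma 1(a),

$$\Gamma_ix_i=Mz_i+e_i,\quad\|e\|_2\preccurlyeq d^{-1/2},\qquad [y^2]=\operatorname{tr}\Lambda+|M|^2+\tilde O(d^{-1/2}). \tag{8}$$

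Call $i$ *good* if $\Gamma_i\succeq-d^{-1/4}I$. Suppose that $s(s+1)/2+1$ indices with $|x_i|^2\le\sqrt d$ are not good. At each of them take the lowest eigenvector of $\Gamma_i$. Some nonzero combination $k$ of these one-row fields is tangent. The first term of (4) is then at most $-d^{-1/4}\|k\|_2^2$, and the second is $\tilde O(d^{-1/2})\|k\|_2^2$, a contradiction. So all but a fraction $\tilde O(d^{-1/2})$ of the indices are good.

Since $\langle\operatorname{tr}S_i\rangle\le2s$, some good index has $\operatorname{tr}S_i\le4s$, whence $\Lambda\preceq5\nu I$. Also $\operatorname{tr}\Lambda\ge-\nu$ by (5). Therefore $\|\Lambda\|\le6\nu^2$ and $[y^2]+[r^2]\preccurlyeq1$.

For the bilinear form associated with $Q$, (3) gives $Q(k,x)=2[y_{ij}\,k_i\cdot x_j]$. It follows that

$$|Q(k,k')|\preccurlyeq\|k\|_\infty\|k'\|_\infty,\qquad|Q(k,x)|\preccurlyeq\|k\|_\infty,\qquad|Q(x)|\preccurlyeq1. \tag{9}$$

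Lemma 1(a) also gives

$$Q(k)=\langle k_i^{\mathsf T}\Gamma_ik_i\rangle-|\langle kz^{\mathsf T}\rangle|^2+O(|\langle kx^{\mathsf T}\rangle|^2)+\tilde O(d^{-1/2}\|k\|_\infty^2). \tag{10}$$

For $K\in\{L,L^{12}\}$, let

$$T_K=\{i:|x_i|^2>K\},\qquad B_K=\langle xx^{\mathsf T}1_{T_K}\rangle,\qquad D_K=I-B_K.$$

Note that $|T_K|\le sN/K$. Let $R$ be $I$ or $B_K^{1/2}$. Let the weight $\omega(S)\in[1,2]$ be either identically $1$ or equal to $1+\chi(S)$, where

$$\chi(S)=\tfrac1s\big(\operatorname{tr}R^2-\operatorname{tr}RSR\big)_+ .$$

The functions $\omega$, $\omega^2$ and $(\omega^2-1)RSR$ have bounds and Lipschitz constants in $S$ that are $\preccurlyeq1$. Write $\omega_i=\omega(S_i)$ and $\omega_*=\omega(S_*)$, and define

$$J=(\mathbb E\omega_*)^2I-\mathbb E\big(\omega_*^2(S_*-\Lambda)\big).$$

For the constant weight, $J=\Lambda$. The next three subsections prove that, for $K=L$ and all these choices of $R$ and $\omega$,

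$$\operatorname{tr}RJR\preccurlyeq1/L. \tag{11}$$

### B. Nonsingular overlap

Suppose that $\sigma=\sigma_{\min}(M)\ge L^{-18}$. Put $\eta=d^{-1/12}=L^{-54}$ and $H(S)=((S-\Lambda)_++\eta I)^{-1}$. The functions $H$ and $H^2$ have Lipschitz constants $O(\eta^{-2})$ and $O(\eta^{-3})$. Write $H_i=H(S_i)$ and $H_*=H(S_*)$, and define $e'$ by

$$H_iMz_i=x_i-\eta H_ix_i+e_i'. \tag{12}$$

By (8), $|e_i'|\le(d^{-1/4}|x_i|+|e_i|)/\eta$ at good indices. At the others, $|e_i'|\le|x_i|+\sqrt\nu/\eta$. Hence $\|e'\|_2\preccurlyeq1$ and $\langle|e'|\rangle\preccurlyeq\eta^2$.

It follows that $\langle|H_iMz_i|^2\rangle\preccurlyeq1$. Lemma 2, applied to $H^2$, gives first $\mathbb E|H_*M|^2\preccurlyeq1$ and then $\langle|H_i|^2\rangle\preccurlyeq\sigma^{-2}$. Multiply (12) by $z_i^{\mathsf T}$, average, and apply Lemma 2 to $H$. This yields $(\mathbb EH_*)M=M+\tilde O(\eta/\sigma)$, so

$$\mathbb EH_*=I+\tilde O(L^{-18}).$$

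For a unit vector $v$, the Cauchy–Schwarz inequality gives

$$(\mathbb E\omega_*)^2\le\mathbb E(v^{\mathsf T}H_*v)\;\mathbb E(\omega_*^2\,v^{\mathsf T}H_*^{-1}v).$$

Here $H_*^{-1}=S_*-\Lambda+(S_*-\Lambda)_-+\eta I$. Lemma 2 and the count of good indices give $\mathbb E\|(S_*-\Lambda)_-\|\preccurlyeq d^{-1/4}$. Thus $v^{\mathsf T}Jv\preccurlyeq L^{-18}$, which implies (11).

### C. Nearly singular weighted overlap

Let $\tilde M=\langle\omega_ix_iz_i^{\mathsf T}\rangle=\sum_lc_lu_la_l^{\mathsf T}$ be a singular value decomposition, with $c_1\le\dots\le c_s$. We claim that

$$c_1\preccurlyeq K^{-3/2}\quad\Longrightarrow\quad\operatorname{tr}RJR\preccurlyeq1/K. \tag{13}$$

Call an $s\times s$ matrix $F$ *admissible* if $F\tilde M^{\mathsf T}-\tau I$ is skew-symmetric for some $\tau$, and $|F\tilde M^{\mathsf T}|\le\sqrt{2s}\,c_1|F|$. Take an admissible $F$ with $|F|=1$. We can write $I-R=D_KU$ with $\|U\|\le1$, using $U=0$ or $U=(I+R)^{-1}$. Define

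$$k_i=\omega_iRFz_i+\tilde MF^{\mathsf T}U^{\mathsf T}x_i1_{i\notin T_K}-\tau x_i .$$

This field is tangent, because

$$\langle kx^{\mathsf T}\rangle=(F\tilde M^{\mathsf T}-\tau I)-D_KUF\tilde M^{\mathsf T}+(D_KUF\tilde M^{\mathsf T})^{\mathsf T}.$$

By (9), the last two terms of $k$ change $Q$ by $\tilde O(1/K)$. We evaluate $Q$ on the first term by (10), splitting $\omega_i^2RS_iR$ into $RS_iR$ and $(\omega_i^2-1)RS_iR$. The first part contributes

$$\langle x_j^{\mathsf T}RFV_jF^{\mathsf T}Rx_j\rangle=|RF|^2+O(d^{-1/3}).$$

Lemma 2 evaluates the remaining averages. Altogether $Q(k)=-\operatorname{tr}F^{\mathsf T}RJRF+\tilde O(1/K)$. By (4), there is $0\le\varepsilon\preccurlyeq1/K$ such that

$$\operatorname{tr}F^{\mathsf T}(RJR-\varepsilon I)F\le0\quad\text{for all admissible }F.$$

Put $\mu_l=u_l^{\mathsf T}RJRu_l-\varepsilon$. It suffices to show that $\sum_l\mu_l\le0$. If $c_1=0$, use $F=u_la_1^{\mathsf T}$. Otherwise the choices $F=c_lu_la_n^{\mathsf T}-c_nu_na_l^{\mathsf T}$ and $F=\sum_lc_l^{-1}u_la_l^{\mathsf T}$ give

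$$c_l^2\mu_l+c_n^2\mu_n\le0\quad\big(l\ne n,\ \min(c_l,c_n)^2\le sc_1^2\big),\qquad\sum_l\mu_l/c_l^2\le0.$$

Let $l$ be the first index with $\mu_l>0$, if there is one.

- If $l=1$, all other $\mu_n$ are negative, so $\sum\mu_n\le c_1^2\sum\mu_n/c_n^2\le0$.
- If $l>1$ and $c_l^2\le sc_1^2$, all other $\mu_n$ are negative and $\mu_1\le-\mu_l$.
- If $c_l^2>sc_1^2$, then $\mu_n\le|\mu_1|/s$ for $n\ge l$, while $\mu_n\le0$ for $n<l$.

The sum is nonpositive in each case, which proves (13).

### D. Nearly singular overlap

Suppose that $|Ma|<L^{-18}$ for a unit vector $a$. Fix a weight $\omega$ as in (11), and put $\psi_i=\omega_i\,a\cdot z_i$ and $w=\langle\psi x\rangle=\tilde Ma$. By (13), it suffices to prove $|w|\preccurlyeq L^{-3/2}$.

In this subsection let $K=L^{12}$. Applying (13) with the constant weight and $R=B_K^{1/2}$ gives $\operatorname{tr}\Lambda B_K\preccurlyeq1/K$. Then (5) gives $[y_{ij}^21_{j\in T_K}]\preccurlyeq1/K$. Using Cauchy–Schwarz for $j\in T_K$ and Lemma 1(a) for the other $j$, we obtain

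$$\langle\psi_iS_ix_i\rangle=[\psi_iy_{ij}x_j]=D_Kw+\tilde O(K^{-1/2}).$$

Multiply the first identity of (8) by $\psi_i$ and average. By Lemma 2, $\langle\psi z\rangle=(\mathbb E\omega_*)a+\tilde O(d^{-1/4})$. Hence $|(D_K-\Lambda)w|\preccurlyeq K^{-1/2}$.

The field $k_i=(a\cdot z_i)w-\psi_iMa$ is tangent. By (9), (10) and Lemma 1(b),

$$0\le Q(k)=-w^{\mathsf T}\Lambda w+\tilde O(L^{-18}).$$

Therefore $w^{\mathsf T}D_Kw\preccurlyeq K^{-1/2}$, and

$$|w|^2=\langle\psi\,x\cdot w\rangle\preccurlyeq(w^{\mathsf T}D_Kw)^{1/2}+(|T_K|/N)^{1/2}\preccurlyeq K^{-1/4}=L^{-3}.$$

This completes the proof of (11).

### E. Very long rows carry little mass

Let $B=B_L$, $h=\operatorname{tr}BS_*$ and $\beta=\mathbb Eh=\operatorname{tr}B\le s$. Take $R=B^{1/2}$ and $\omega=1+\chi$, and write $\chi_*=\chi(S_*)$. Then

$$\operatorname{tr}RJR=\mathbb E\big((\omega_*^2-1)(\beta-h)\big)-\beta\operatorname{Var}\chi_*+\mathbb E\omega_*^2\cdot\operatorname{tr}\Lambda B .$$

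The first two terms sum to at least $s\,\mathbb E\chi_*^2$, and $\operatorname{tr}\Lambda B\ge-\nu s/L$ by (5). Thus (11) implies

$$\mathbb E|h-\beta|=2s\,\mathbb E\chi_*\preccurlyeq L^{-1/2}. \tag{14}$$

Let $T'=\{j:|x_j|^2>d/\sqrt L\}$ and $B'=\langle xx^{\mathsf T}1_{T'}\rangle\preceq B$. The contribution of $T'$ to $h$ is a combination of $n=2|T'|$ independent Bernoulli variables with coefficients $g_l\ge0$. We have $\rho\sum g_l=\operatorname{tr}BB'$ and $\rho n\le s\sqrt L$.

Let $\xi_l$ be independent Bernoulli variables with mean $q=2\rho(1-\rho)\in[\rho,2\rho]$. Symmetrization and the inequalities of Khintchine, Cauchy–Schwarz and Jensen give, with $0/0=0$,

$$2\sqrt2\,\mathbb E|h-\beta|\ge\mathbb E\Big(\sum\xi_lg_l^2\Big)^{1/2}\ge\mathbb E\frac{\sum\xi_lg_l}{(\sum\xi_l)^{1/2}}\ge\frac{q\sum g_l}{\sqrt{1+qn}}.$$

Together with (14), this yields $|B'|^2\le\operatorname{tr}BB'\preccurlyeq L^{-1/4}$. Apply Lemma 1(c) to the entries of $x_ix_i^{\mathsf T}1_{i\notin T'}$ to get

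$$[y^2]\ge|I-B'|^2-\tilde O(L^{-1/4})\ge s-\tilde O(L^{-1/8}).$$

Finally, (11) with $R=I$ and the constant weight gives $\operatorname{tr}\Lambda\preccurlyeq1/L$. Hence (8) gives $|P-P_0|^2=2(s-|M|^2)\preccurlyeq L^{-1/8}$, and the average of (5) gives $[r^2]\preccurlyeq L^{-1/8}$. Since $\Lambda M=[r_{ij}x_jz_i^{\mathsf T}]$, we also have $\|\Lambda\|\preccurlyeq L^{-1/16}$. $\square$

## Appendix C: Proof of Theorem 1

Work on the event of Lemma 3, and let $P\ne P_0$ be second-order critical. Rotate $X$ so that $M$ is symmetric and positive semidefinite. Put

$$\Delta_i=x_i-z_i,\qquad\Sigma=\langle\Delta\Delta^{\mathsf T}\rangle=2(I-M),\qquad\epsilon=\operatorname{tr}\Sigma,\qquad\lambda=\|\Lambda\|.$$

Then $0<\epsilon\le|P-P_0|^2\le2\epsilon$ and $\epsilon,\lambda\le d^{-c}$. The exponent $c>0$ may decrease from line to line. Define

$$T=\{i:|x_i|^2>100\nu\},\quad\theta=|T|/N,\quad B=\langle xx^{\mathsf T}1_T\rangle,\quad\Delta^0=\Delta1_{T^c},\quad\epsilon_0=\|\Delta^0\|_2^2,$$

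and $x^0=z+\Delta^0$. We have $81\nu\theta\le\epsilon$, $\operatorname{tr}B\le2\epsilon$ and $\|\Delta^0\|_\infty^2\le121\nu$. Since $\langle\Delta z^{\mathsf T}\rangle=-\Sigma/2$,

$$|\langle\Delta^0z^{\mathsf T}\rangle|\le\epsilon,\qquad|\langle\Delta^0x^{0\mathsf T}\rangle|\le2\epsilon. \tag{15}$$

Summing (5) over $T$ gives

$$\varrho^2:=[r_{ij}^21_{i\in T}]\le2\nu\theta+2\operatorname{tr}\Lambda B. \tag{16}$$

### A. Long rows displace their neighbors

Let $a\in T$ and $v=x_a/|x_a|$. By (5), $[(v\cdot x_j)^2]_a\le1/16$, whereas $[(v\cdot z_j)^2]_a\ge9/16$. With $g_j=|\Delta_j^0|^2+\nu1_{j\in T}$, we have $|v\cdot z_j|\le|v\cdot x_j|+\sqrt{g_j}$. Therefore $[g_j]_a\ge1/4$. Summing over $a\in T$ and using Lemma 1(a),

$$\theta/4\le\theta\langle g\rangle+C\sqrt{\nu\theta\langle g\rangle/d}.$$

Here $\langle g\rangle=\epsilon_0+\nu\theta\le\epsilon$ is small, so

$$\theta\lesssim\epsilon_0/d. \tag{17}$$

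### B. The displacement is limited

Pair (3) with $\Delta^0$ and average. By (15), $[r_{ij}\,\Delta_i^0\cdot x_j]\lesssim\lambda\epsilon$.

For $j\in T$ use $\Delta_i\cdot x_j=r_{ij}-z_i\cdot\Delta_j$. These terms contribute at least $-\varrho\sqrt{2\epsilon}$. Up to an error $\lesssim\theta$, the other terms contribute

$$[(\Delta_i^0\cdot x_j^0)^2]+[(z_i\cdot\Delta_j^0)(\Delta_i^0\cdot x_j^0)].$$

The first average is at least $\frac12[(\Delta_i^0\cdot z_j)^2]-[|\Delta_i^0|^2|\Delta_j^0|^2]$. By Lemma 1(a), Lemma 1(b) and (15), the displayed sum is at least $\epsilon_0/4-2\epsilon^2$. Hence $\epsilon_0\lesssim\theta+\varrho\sqrt\epsilon+\epsilon^2+\lambda\epsilon$. By (16) and (17), $\varrho^2\lesssim\epsilon_0/d+\lambda\epsilon$. Consequently

$$\epsilon_0\lesssim\epsilon\big(1/d+\epsilon+\sqrt\lambda\big). \tag{18}$$

In particular, $[r^2]\lesssim\varrho^2+\epsilon_0\le d^{-c}\epsilon$ and $|B-\Sigma|\lesssim\epsilon_0+\sqrt{\theta\epsilon}\le d^{-c}\epsilon$.

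### C. The multiplier

Insert $x_j=z_j+\Delta_j$ and $r_{ij}=\Delta_i\cdot z_j+z_i\cdot\Delta_j+\Delta_i\cdot\Delta_j$ into $\Lambda M=[r_{ij}x_jz_i^{\mathsf T}]$. This gives

$$\Lambda M=\langle V_i\Delta_iz_i^{\mathsf T}\rangle+\langle V_i\Delta_iz_i^{\mathsf T}\rangle^{\mathsf T}+[(\Delta_i\cdot\Delta_j)z_jz_i^{\mathsf T}]+[r_{ij}\Delta_jz_i^{\mathsf T}].$$

The third term has norm $\lesssim\epsilon^2+\epsilon/\sqrt d$, and the fourth has norm $\lesssim([r^2]\epsilon)^{1/2}$. With $I$ in place of $V_i$, the first two sum to $-\Sigma$. On $T$ this replacement costs $\lesssim d^{-1/3}\epsilon$. Since $M=I-\Sigma/2$, we conclude that

$$|\Lambda+B|\lesssim d^{-c}\epsilon+\zeta,\qquad\zeta:=\big\langle\|V_i-I\|\,|\Delta_i^0|\big\rangle\lesssim\sqrt{\epsilon_0/d}. \tag{19}$$

### D. Combining the estimates

Let $m=\max(\epsilon,d^{-2})$. By (18) and (19), $\lambda\lesssim m+m^{3/4}\lambda^{1/4}$. So $\lambda\lesssim m$ and $\epsilon_0\lesssim\epsilon\sqrt m$.

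By (16), $|B|^2\le\nu\theta+|\Lambda+B||B|$, and therefore $\epsilon^2\lesssim\theta+\zeta\epsilon$. If $\epsilon\ge d^{-2}$, this gives

$$\epsilon^2\lesssim\epsilon^{3/2}/d+\epsilon^{7/4}/\sqrt d .$$

In every case, then,

$$\epsilon\lesssim d^{-2},\qquad\lambda\lesssim d^{-2},\qquad\epsilon_0\lesssim\epsilon/d,\qquad\theta\lesssim\epsilon/d^2. \tag{20}$$

Since $\epsilon_0<\epsilon$, the set $T$ is nonempty. Thus $1/N\le\theta\lesssim\epsilon/d^2$, and (7) follows. $\square$

## Appendix D: Proof of Theorem 2(a)

By Theorem 1, we may assume $d^4\asymp N$. A union bound shows that, with probability tending to one, any two indices have $O(1)$ common neighbors and each row of $A$ has $O(1)$ entries equal to $2$.

Suppose that $P\ne P_0$ is second-order critical, and keep the notation of Appendix C. By (7) and (20),

$$\epsilon\asymp d^{-2},\qquad|T|=O(1),\qquad N\epsilon_0=O(d),\qquad\lambda=O(d^{-2}).$$

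Let $\mathcal N$ be the set of neighbors of $T$, so $|\mathcal N|=O(d)$. For $i\notin T$, the terms $j\notin T$ in (3) sum to

$$V_i\Delta_i+[x_j^0x_j^{0\mathsf T}-z_jz_j^{\mathsf T}]_i\,\Delta_i+[x_j^0\Delta_j^{0\mathsf T}]_i\,z_i+O(1/d)1_{i\in\mathcal N}.$$

By (15) and Lemma 1(a), the squared norms of each bracket sum over $i$ to $O(N\epsilon^2+N\epsilon_0/d)=O(1)$. Also $\sum_i|\Lambda x_i|^2=O(1)$. Hence

$$\Delta_i=-\frac1d\sum_{a\in T}A_{ia}r_{ia}x_a+e_i\quad(i\notin T),\qquad\sum_i|e_i|^2=o(d). \tag{21}$$

Split the average defining $\zeta$ into $\mathcal N$ and its complement. By (21),

$$N\zeta\le O(d^{2/3})+O(\sqrt{N/d})\,o(\sqrt d)=o(N\epsilon).$$

So (19) improves to $\Lambda=-B+o(d^{-2})$.

Let $x_a=tv$, with $|v|=1$, be the longest row. Then $t\asymp d$ and $x_a^{\mathsf T}\Lambda x_a\le-t^4/N+o(1)$. Put $u=d/t$. All but $O(1)$ neighbors $j$ of $a$ lie outside $T$, have $A_{aj}=1$, and have no other neighbor in $T$. For these $j$, (21) gives

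$$y_{aj}/t-v\cdot z_j=v\cdot\Delta_j=-r_{aj}/u+v\cdot e_j .$$

By (5), $[y^2]_a=O(1)$. Hence $\sum(r_{aj}-u\,v\cdot z_j)^2=o(d)$ over these neighbors. For the remaining ones use $r(r+b)\ge-b^2/4$. With Lemma 1(b), we obtain

$$-t^4/N+o(1)\ge[r(r+b)]_a\ge u^2+u\,v\cdot z_a-o(1).$$

Multiplying by $u^4$ gives $d^4/N\le u^5(\sqrt\nu-u)+o(1)\le c_*\nu^3+o(1)$. This contradicts the hypothesis. $\square$

## Appendix E: Proof of Theorem 2(b)

We minimize the cost over a compact region in which one row is long, and show that the minimizer is interior. The symbols $O_{\mathbb P}$ and $o_{\mathbb P}$ denote bounds in probability, uniform over that region.

Choose $0<\beta<\sqrt{\nu'}$ with $\limsup d^4/N<c_*\beta^6$. Put $u=5\beta/6$ and $t_1=d/u$.

### A. Choice of the row

Fix $\gamma<1$ with $\gamma\sqrt{\nu'}>\beta$. By the pigeonhole principle, a positive fraction of the rows of $Z$ lie within any prescribed distance of some row $z_*$ with $|z_*|^2\ge\nu'$. Let $\mathcal I$ be their index set, and put

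$$v_0=-z_*/|z_*|,\qquad\mathcal C=\{v:|v|=1,\ v\cdot v_0\ge\gamma\}.$$

The *rim* of $\mathcal C$ is the set where $v\cdot v_0=\gamma$; it is empty if $s=1$. If the prescribed distance is small enough, then for $j\in\mathcal I$,

$$v\cdot z_j\le-\beta\ \text{ on }\mathcal C,\qquad(v_0\cdot z_j)^2-(v\cdot z_j)^2\ge c>0\ \text{ on the rim}.$$

Call $a\in\mathcal I$ *favorable* if

$$v^{\mathsf T}V_av\ge v_0^{\mathsf T}V_av_0+d^{-1/2}\quad\text{for all } v\text{ on the rim}. \tag{22}$$

Fix $m$ indices in $\mathcal I$, and condition on their $m\times m$ block of $A$ being zero, which has probability $1-o(1)$. Their rows are then independent.

For one such $a$, lower the means of $\Omega_{aj}$ and $\Omega_{ja}$, for $j\in\mathcal I$, by the factor $1-K/\sqrt d$. This raises the mean of $v^{\mathsf T}V_av-v_0^{\mathsf T}V_av_0$ on the rim by at least a constant times $K/\sqrt d$, while $\mathbb E|V_a-\mathbb EV_a|^2=O(1/d)$. For a large constant $K$, (22) then has probability at least $1/2$. The likelihood ratio has second moment at most $e^{2K^2}$. By Cauchy–Schwarz, (22) has probability at least $e^{-2K^2}/4$ under the original law.

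Letting $N\to\infty$ and then $m\to\infty$, it suffices to prove the following for a fixed $a\in\mathcal I$: outside an event of probability $o(1)$, (22) implies the existence of a spurious local minimizer.

Let $\mathcal N$ be the set of neighbors of $a$. Since $d^4=O(N)$, the following hold with probability $1-o(1)$: the conclusions of Lemma 1; $A_{aa}=0$; $A_{aj}=1$ on $\mathcal N$; $A=0$ on $\mathcal N\times\mathcal N$; and every $i\ne a$ has $O(1)$ neighbors in $\mathcal N$.

### B. Expansion of the cost

Write $x_a=tv$ with $|v|=1$. For $i\ne a$ write

$$x_i=x_i^v+e_i,\qquad x_i^v=z_i+\Delta_i^v,\qquad\Delta_i^v=-(v\cdot z_i)v\,1_{i\in\mathcal N}.$$

From now on, sums exclude the index $a$, and $|e|^2=\sum|e_i|^2$. Let $\mathcal R$ be the compact set defined by

$$X^{\mathsf T}X=NI,\quad X^{\mathsf T}Z\text{ symmetric},\quad t\ge t_1,\quad v\in\mathcal C,\quad|e|^2\le\sqrt d .$$

On $\mathcal R$ we have $t^2=O(d+\sqrt N|e|)=o(N)$, so $X^{\mathsf T}Z=N(I+o(1))$. By polar decomposition, the symmetry condition therefore selects a continuous representative of every nearby subspace.

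Put $g_i=\sum_jA_{ij}r_{ij}x_j$, and let $r^v$ and $g^v$ be the values of $r$ and $g$ at $e=0$. Given $\mathcal N$ and the zero block, the matrices $U_j=\sum_iA_{ij}z_iz_i^{\mathsf T}$, $j\in\mathcal N$, are independent. Each has mean $dI+O(d^2/N)$ and variance $O(d)$. On $\mathcal N$ we have $g_j^v=U_j\Delta_j^v$. Elsewhere $g_i^v$ is bounded and is supported on $O(d^2)$ indices. Second-moment bounds, applied to the coefficients of these polynomials in $v$, give

$$\tfrac12\sum A_{ij}(r_{ij}^v)^2=\sum_{j\in\mathcal N}(v\cdot z_j)^2v^{\mathsf T}U_jv=d^2v^{\mathsf T}V_av+O_{\mathbb P}(d),\qquad|g^v-d\Delta^v|=O_{\mathbb P}(d). \tag{23}$$

Write $r=r^v+\ell+q$, where

$$\ell_{ij}=e_i\cdot z_j+z_i\cdot e_j,\qquad q_{ij}=e_i\cdot\Delta_j^v+\Delta_i^v\cdot e_j+e_i\cdot e_j .$$

Then $\sum A_{ij}q_{ij}^2=O(|e|^2+|e|^4)=O(d)$. The matrix $(A_{ij}r_{ij}^v)$ has norm $O(\sqrt d)$, because its nonzero off-diagonal block has absolute row sums $O(d)$ and column sums $O(1)$. Hence

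$$\sum A_{ij}r_{ij}^v(\ell_{ij}+q_{ij})=2\sum g_i^v\cdot e_i+O(d).$$

With $E=\sum e_iz_i^{\mathsf T}$, Lemma 1 gives

$$\tfrac12\sum A_{ij}\ell_{ij}^2=(1+o(1))d|e|^2+\tfrac dN\operatorname{tr}E^2 .$$

Symmetry of $X^{\mathsf T}Z$ makes the skew part of $E$ of size $O(t+d)$. Thus $-O(N)\le\operatorname{tr}E^2\le N|e|^2$.

Finally, $t\,v\cdot e_j=r_{aj}+b_{aj}$ for $j\in\mathcal N$. Collecting terms,

$$N^2f=d^2v^{\mathsf T}V_av+\sum_{j\in\mathcal N}\Big(r_{aj}^2-\frac{2d}t(v\cdot z_j)(r_{aj}+b_{aj})\Big)+\mathcal E, \tag{24}$$

where

$$\tfrac13d|e|^2-O_{\mathbb P}(d)\le\mathcal E\le5d|e|^2+O_{\mathbb P}(d).$$

The sum in (24) is at least $-O(d)$, since $d/t\le u$.

Let $v_1$ minimize $v^{\mathsf T}V_av$ on $\mathcal C$. By (22), its distance from the rim is at least a constant times $d^{-1/2}$. Take the matrix with row $a$ equal to $2t_1v_1$ and the other rows equal to $x_i^{v_1}$. Right multiplication by a matrix $I+O(d^2/N)$ enforces the two equality constraints of $\mathcal R$. The resulting point lies in $\mathcal R$ and has $v=v_1+O(d^2/N)$, $|e|=O(1)$, and $r_{aj}=O(1)$ on $\mathcal N$. By (24),

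$$\min_{\mathcal R}N^2f\le d^2v_1^{\mathsf T}V_av_1+O_{\mathbb P}(d).$$

Comparing with (22) and (24), a minimizer over $\mathcal R$ has $|e|=O_{\mathbb P}(1)$, has $v$ off the rim, and has positive cost. It remains to exclude $t=t_1$.

### C. The length constraint is inactive

Suppose that $t=t_1$. The constraint $|x_a|^2\ge t_1^2$ is regular on the manifold, because $0<t^2<N$. Hence there are a symmetric $\Lambda$ and a number $\kappa\ge0$ with

$$[r_{ij}x_j]_i=\Lambda x_i+\kappa x_a1_{i=a}\quad\text{for all } i. \tag{25}$$

The rows other than $x_a$ are uniformly $O_{\mathbb P}(1)$. Moreover,

$$g_i-g_i^v=\sum_jA_{ij}\big((\ell_{ij}+q_{ij})x_j+r_{ij}^ve_j\big),$$

so the estimates above give

$$|g-d\Delta^v|=O_{\mathbb P}(d). \tag{26}$$

Multiply (25) by $dz_i^{\mathsf T}$ and sum over $i\notin\mathcal N\cup\{a\}$. Using (26) to restore the indices in $\mathcal N$, we get

$$dN\Lambda(I+o(1))=\sum A_{ij}r_{ij}x_jz_i^{\mathsf T}+O_{\mathbb P}(d^2).$$

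On the right, $r^v$ contributes $O_{\mathbb P}(d^2)$. Since $\|A\|=O(d)$, the term $q$ contributes $O_{\mathbb P}(d^{3/2})$. In the term $\ell$, replacing $x_j$ by $z_j$ also costs $O_{\mathbb P}(d^{3/2})$. By Lemma 1(a), what remains is $d(E+E^{\mathsf T})+O_{\mathbb P}(\sqrt{dN})$.

The identity $X^{\mathsf T}X=Z^{\mathsf T}Z$ gives $E+E^{\mathsf T}=-x_ax_a^{\mathsf T}+O_{\mathbb P}(d)$. Since $d^4=O(N)$, it follows that

$$\Lambda=-x_ax_a^{\mathsf T}/N+o_{\mathbb P}(d^{-2}).$$

For $j\in\mathcal N$, (25) reads $r_{aj}x_a+g_j=d\Lambda x_j$. Pairing with $v$ and using (26) gives $\sum_{j\in\mathcal N}(r_{aj}-u\,v\cdot z_j)^2=O_{\mathbb P}(1)$. Now pair row $a$ of (25) with $x_a$:

$$\kappa t^2=u^2+u\,v\cdot z_a+\frac{t^4}N+o_{\mathbb P}(1)\le u^{-4}\Big(\frac{d^4}N-c_*\beta^6\Big)+o_{\mathbb P}(1).$$

The right side is negative with probability tending to one, which contradicts $\kappa\ge0$. The minimizer is therefore interior, and it is a spurious local minimizer of (1). $\square$
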